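# The Sample Complexity of Density-Derivative-Ratios, Modes and Ridges under High-Dimensional Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Mode-seeking clustering and density ridge estimation are driven by the ratios of the density derivatives to the density. Their theory mostly fixes the data dimension $D$, although their main practical weakness appears when $D$ grows. We determine the dependence on $D$ when the data are an arbitrary latent variable plus Gaussian noise. Consider the region where the density is at least $w$ times the peak of the noise density. To estimate the ratios of any fixed order, the modes or the ridges there with accuracy $\varepsilon$, the necessary and sufficient sample size is
$$\exp\Big(\Theta\big(D^{1/3}\log^{2/3}\tfrac1{w\varepsilon}\big)\Big).$$
It is attained by a signed combination of heavily oversmoothed kernel estimators. We also obtain matching bounds when the latent variable lies in a ball, and these are polynomial in $D$ for a fixed radius and accuracy. In contrast, the gradient used by mean shift is inconsistent unless the sample size is $\exp(\Omega(D))$, even for two Gaussian clusters and an oracle choice of kernel and bandwidth.

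## 1 Introduction

Modes and ridges summarize a distribution without a parametric model. *Mean shift* (MS) climbs a kernel density estimate (KDE) to its modes (Comaniciu and Meer, 2002). *Subspace constrained mean shift* (SCMS) projects the same update to find ridges (Ozertem and Erdogmus, 2011). Both targets depend on the density $p$ only through the *density-derivative-ratios* $\nabla p/p$ and $\nabla^2p/p$.

Sasaki, Kanamori, Hyvärinen, Niu and Sugiyama (2017) proposed a least-squares estimator of these ratios, of any order, aimed at high-dimensional data. In their experiments, MS and SCMS deteriorate quickly when Gaussian noise coordinates are appended, while their methods deteriorate much less. Their convergence rates have exponents free of $D$, unlike the KDE rates $n^{-2/(D+6)}$ for modes (Chen et al., 2016) and $(\log n/n)^{2/(D+8)}$ for ridges (Genovese et al., 2014). However, the constants and the source condition in their analysis depend on $D$ in an unspecified way. The question behind the experiments therefore remains: how many samples do modes and ridges require as $D$ grows, and how far is MS from that limit?

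We answer it for data observed with Gaussian noise. This is the model that motivates ridges as surrogates for manifolds, but we assume no manifold, finite mixture or separation. For fixed accuracy, the sample complexity is $\exp(\Theta(D^{1/3}))$, and the prominent modes can also be found in that much time. For a bounded latent variable, it is polynomial in $D$. The gradient used by MS needs $\exp(\Omega(D))$ samples even in the bounded case.

Earlier guarantees have an exponential dependence on $D$ or require more structure. Lipschitz log-density gradients have minimax squared risk about $n^{-2/(D+4)}$ (Wibisono et al., 2024). Bounds for general Gaussian mixtures contain a factor of order $(\log n)^D$ (Saha and Guntuboyina, 2020). Doss et al. (2023) treat a fixed number of components. Azizyan et al. (2015) analyze mode clustering of Gaussians separated by order $\sqrt D$. Diakonikolas et al. (2025) locate a component that is known to carry most of the mass.

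Mathematically, the closest results concern *population recovery*, where the probabilities of binary strings are estimated from copies with flipped bits. Polyanskiy et al. (2017) and De et al. (2020) found the exponent $D^{1/3}\log^{2/3}(1/\varepsilon)$ for that problem. Our unbounded case is its Gaussian counterpart, and it shares their reduction to a one-dimensional extremal problem. The geometric tasks additionally need control of derivatives, uniformly over $\mathbb R^D$.

Section 2 constructs the estimator and determines the sample complexity of the ratios. Sections 3 and 4 treat modes and ridges, and Section 5 concludes. Longer proofs are in the appendices.

## 2 Estimation of Density-Derivative-Ratios in High Dimensions

### 2.1 Problem Formulation

We observe $n$ i.i.d. samples $x_i=\theta_i+z_i$ in $\mathbb R^D$, where $\theta_i\sim\mu$ and $z_i\sim N(0,I)$ are independent. Their density is $p=\mu*\phi$, with $\phi$ the standard Gaussian density. Let $\mathcal P(D,R)$ be the class of such densities with $\mu$ supported on $\{\|\theta\|\le R\}$. The value $R=\infty$ is allowed and leaves $\mu$ unrestricted. Put
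$$F(x):=\frac{p(x)}{\phi(0)}=\int e^{-\|x-\theta\|^2/2}\,d\mu(\theta)\in(0,1].$$
We call $\{F\ge w\}$ the *core* at level $w$. It contains the center of every ball of radius $r$ with latent mass at least $we^{r^2/2}$. Since $\mathbb EF(x_1)\le2^{-D/2}$, the core typically contains no data at all.

Write $\|\nabla^if(x)\|:=\sup_{\|v\|=1}|\partial_v^if(x)|$. This is the operator norm of the derivative tensor, so it bounds every partial derivative of order $i$. The **ratio task** of order $\ell\ge1$ is to output $\hat r$ with
$$\sup_{F(x)\ge w}\big\|\hat r(x)-\nabla^\ell p(x)/p(x)\big\|\le\varepsilon .$$
The *sample complexity* of a task is the least $n$ for which some estimator succeeds with probability at least $2/3$ for every $p\in\mathcal P(D,R)$.

### 2.2 Chebyshev-Extrapolated Density-Derivative-Ratios

In high dimensions, only very wide kernels have moderate relative variance. We therefore compute several oversmoothed estimates and extrapolate them to bandwidth zero.

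Take integers $2k\le m\le M$. For $1\le j\le k$, let
$$\zeta_j:=\frac j{M-j},\qquad K_j(t):=(1+\zeta_j)^{D/2}e^{-\zeta_jt}.$$
A Gaussian integral gives, for $a\in\mathbb R^D$,
$$\mathbb EK_j(\|a-z_1\|^2/2)=u^j,\qquad u:=e^{-\|a\|^2/(2M)}.\tag{1}$$
Our target is $e^{-\|a\|^2/2}=u^M$, so we approximate $u^M$ by a polynomial of degree $k$.

Let $S$ be a sum of $M$ independent variables, each equal to $1$ or $-1$ with probability $m/(2M)$ apiece, and to $0$ otherwise. Let $T_j$ be the Chebyshev polynomials, and set $y(u):=1-(M/m)(1-u)$. The characteristic function of $S$ yields
$$\mathbb E\,T_{|S|}(y(u))=u^M.\tag{2}$$
We define coefficients $c_j$ by truncating this identity:
$$P(u)=\sum_{j=0}^kc_ju^j:=\mathbb E\big[T_{|S|}(y(u))\,1\{|S|\le k\}\big].$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. With $t_i:=\|x-x_i\|^2/2$ and a threshold $t_*$, set
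$$\hat F(x):=c_0+\frac1n\sum_{i=1}^n\chi(t_i-t_*)\sum_{j=1}^kc_jK_j(t_i).$$
The cutoff discards samples that are atypically close to $x$. Without it, every sample would create a large spike. We call $\nabla^\ell\hat F/\hat F$ the *Chebyshev-extrapolated density-derivative-ratios* (CEDDR).

Combining bandwidths to cancel bias goes back to Schucany and Sommers (1977), and extrapolating in the noise level to Cook and Stefanski (1994). The polynomial $P$ is a lazy-walk variant of the monomial approximation of Newman and Rivlin (1976), as presented by Sachdeva and Vishnoi (2014).

### 2.3 Theoretical Analysis of CEDDR

#### 2.3.1 Preliminaries and Notations

Unless stated otherwise, the constants $c,C$ depend only on the order $\ell$ and on the margin $\gamma$ introduced in Section 3. For $1\le\lambda\le D$ and $R\ge\sqrt\lambda$, define
$$\kappa:=\min\{R\sqrt\lambda,\ (D\lambda^2)^{1/3}\},\qquad N(\lambda):=\kappa\log\frac{eD\lambda^2}{\kappa^3}.$$
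Then $N\ge\kappa\ge\lambda$ and $N\ge\frac13\log D$. Multiplying $\lambda$ by a constant changes $N$ by at most a constant factor.

With sufficiently large constants $C_0,C_1,C_2$, chosen in this order, we tune CEDDR by
$$m=\lceil C_1\kappa^2/\lambda\rceil,\quad k=\lceil C_0\sqrt{\lambda m}\rceil,\quad M=\max\{m,\lceil\sqrt{Dk}\rceil\},\quad t_*=\tfrac D2-\sqrt{C_2DN}.\tag{3}$$

#### 2.3.2 The Sample Complexity of the Ratios

**Theorem 1.** *Let $1\le\lambda\le D$, $R\ge\sqrt\lambda$ and $n\ge e^{CN(\lambda)}$. For every $p\in\mathcal P(D,R)$, with probability at least $1-n^{-1/4}$,*
$$\sup_{\|x\|\le3R}\ \max_{0\le i\le\ell}\|\nabla^i\hat F(x)-\nabla^iF(x)\|\le e^{-\lambda}.$$

Appendix A contains the proof. For the matching bounds, put $\lambda:=\log\frac1{w\varepsilon}$ and assume, for a sufficiently small constant $c_*>0$:

- **(A)** $w,\varepsilon\le c_*$.
- **(B)** $\lambda\le c_*D$.
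- **(C)** $\sqrt\lambda/c_*\le R\le\infty$.

**Theorem 2.** *Under (A)–(C), the sample complexity of the ratio task of any order $\ell\ge1$ lies between $e^{cN(\lambda)}$ and $e^{CN(\lambda)}$. CEDDR attains the upper bound.*

*Proof.* Apply Theorem 1 with $C\lambda$ in place of $\lambda$, so that its error is $\delta=(w\varepsilon)^C$. The core lies in the ball of radius $R+\sqrt{2\lambda}\le2R$, and $\|\nabla^\ell F\|\le C$. The error of the ratio on the core is therefore $O(\delta/w^2)$, which is at most $\varepsilon$. The lower bound is proved in Appendix B. ∎

In particular, the sample complexity is
$$\exp\big(\Theta(D^{1/3}\lambda^{2/3})\big)\ \text{ if }R=\infty,\qquad D^{\Theta(R\sqrt\lambda)}\ \text{ if }R,\lambda\text{ are fixed and }D\to\infty.$$

The lower bound rests on the next lemma. It says that a Gaussian cluster can be imitated by distant clutter that contributes almost nothing to the density at the cluster's center.

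**Lemma 3.** *Let $\alpha=e^{-a}\in(0,1)$, and let $k\ge a$ be an integer with $q:=2200k^3/(Da^2)\le1/2$. There are probability measures $\nu_0,\nu$ on $\{8a\le\|\theta\|^2\le40k^2/a\}$ such that $\nu_1:=\alpha\delta_0+(1-\alpha)\nu$ satisfies*
$$\|\nu_0*\phi-\nu_1*\phi\|_{L^1}\le q^{k/2}.$$

**Remark 4.** The lower bound applies to all estimators, including direct ones. The upper bound holds although $p$ cannot be estimated uniformly in $L^1$ over $\mathcal P(D,\infty)$ at any sample size: $\mu$ may spread half of its mass over arbitrarily many distant atoms. In this sense, ratio estimation on the core is easier than density estimation.

### 2.4 Practical Implementation of CEDDR

Evaluating $\hat F$ and its derivatives of a fixed order at one point costs $n\,\mathrm{poly}(D)$ operations.

The noise level $\sigma$ need not be known. Suppose that $R=\infty$, $\sigma\in[\sigma_0,\sigma_0e^D]$ and $\sup F\ge w$. Run the estimator with error $\delta\le w/10$ at the levels $\sigma_i=\sigma_0e^{i/D}$, and stop at the first $i$ with $\sup\hat F_i\ge w/4$.

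For $\sigma_i\le\sigma$, the density is also a Gaussian mixture at level $\sigma_i$, with normalized density $(\sigma_i/\sigma)^DF$. After enlarging $C$, Theorem 1 holds at all these levels by a union bound. At the last of them the factor $(\sigma_i/\sigma)^D$ is at least $1/e$, so the search stops with $\sigma_i\le\sigma$. At the stopping level the factor is at least $w/4-\delta\ge w/8$. Hence a multiple of $\hat F_i$ estimates $F$ and its derivatives with error $O(\delta/w)$, in units of $\sigma$. The multiple cancels in the ratios.

## 3 Application to Mode-Seeking Clustering

### 3.1 Problem Formulation for Mode Seeking

Let $g:=\nabla\log F$, fix $\gamma\in(0,1/4]$, and put
$$\mathcal M(F;w,\gamma):=\{x:F(x)\ge w,\ g(x)=0,\ \nabla g(x)\preceq-\gamma I\}.$$
Let $A\oplus\varepsilon$ denote the closed $\varepsilon$-neighborhood of a set $A$. The **mode task** is to output a set $\hat{\mathcal M}$ with
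$$\mathcal M(F;2w,2\gamma)\subseteq\hat{\mathcal M}\oplus\varepsilon,\qquad\hat{\mathcal M}\subseteq\mathcal M(F;w/2,\gamma/2)\oplus\varepsilon.\tag{4}$$
Thus every prominent mode is found, and no spurious mode is reported. If all modes belong to $\mathcal M(F;2w,2\gamma)$, then (4) says that the Hausdorff error is at most $\varepsilon$.

### 3.2 Brief Review of Mean Shift and Its Limitation

MS follows the gradient of $\hat p_{\rm KDE}(x)\propto\sum_iK(\|x-x_i\|^2/2h^2)$. The profile $K$ is nonnegative, nonincreasing, convex and differentiable, which is the standard condition for monotonic hill-climbing. No tuning of $K$ and $h$ can make this gradient accurate in high dimensions.

**Theorem 5.** *Let $\mu=\frac12(\delta_{2e_1}+\delta_{-2e_1})$ and $n\le e^{cD}$. With probability $1-O(D^{-1/4})$, simultaneously for all such $K$ and all $h>0$,*
$$\langle\nabla\hat p_{\rm KDE}(e_1),g(e_1)\rangle\le D^{-1/4}\|\nabla\hat p_{\rm KDE}(e_1)\|\,\|g(e_1)\|.$$

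See Appendix C for the proof. Here $F(e_1)>1/4$ and $g(e_1)=(2\tanh2-1)e_1$. Hence, for large $D$, the KDE ratio has error at least $0.9$ at this point of the core. CEDDR reaches any fixed accuracy there with polynomially many samples.

### 3.3 Mode Seeking by Extrapolation

#### 3.3.1 The Sample Complexity of the Mode Set

**Theorem 6.** *Under (A)–(C), the sample complexity of the mode task lies between $e^{cN(\lambda)}$ and $e^{CN(\lambda)}$. For fixed $w,\varepsilon,\gamma$ and $R=\infty$, the task can be solved with $\exp(O(D^{1/3}))$ real-arithmetic operations.*

The first claim is the case $d=0$ of Theorem 10 below. The second is proved in Appendix E by a coarse-to-fine search.

#### 3.3.2 Hill-Climbing from the Data

Clustering starts from data points, which lie outside the core. For a bounded latent variable, the entire ascent can be followed with polynomially many samples.

**Theorem 7.** *Fix $R<\infty$ and $\varepsilon\in(0,1)$, and let $D\ge2$. From $D^{C(R,\varepsilon)}$ samples one can construct a locally Lipschitz field $\hat g$ with the following property. For every $p\in\mathcal P(D,R)$, with probability at least $1-\varepsilon$ over the samples and an independent $X\sim p$, the solution of $\dot x=\hat g(x)$, $x(0)=X$, satisfies*
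$$\sup_{t\ge0}\|\hat g(x(t))-g(x(t))\|\le\varepsilon .$$

The proof, in Appendix F, uses a Taylor expansion in place of $P$.

**Remark 8.** Consider a fixed planar mixture with bounded latent support and nondegenerate critical points, padded with $D-2$ noise coordinates. Almost every point of the plane lies in the open basin of a mode, and it still approaches that mode under small perturbations of the field. The clustering error in Theorem 7 therefore tends to zero with $\varepsilon$, uniformly in $D$.

## 4 Application to Density Ridge Estimation

### 4.1 Problem Formulation for Density Ridge Estimation

Let $\eta_1\ge\dots\ge\eta_D$ be the eigenvalues of $\nabla^2\log F(x)$, and put $\eta_0=\infty$. For $0\le d<D$, let $V$ collect orthonormal eigenvectors for $\eta_{d+1},\dots,\eta_D$, and let $L=VV^\top$. The $d$-dimensional ridge is the set where $Lg=0$ and $\eta_{d+1}<0$. Its prominent and regular part is
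$$\mathcal R_d(F;w,\gamma):=\big\{F\ge w,\ Lg=0,\ \min\{-\eta_{d+1},\ \eta_d-\eta_{d+1},\ s_{\min}(V^\top\nabla(Lg)V)\}\ge\gamma\big\},$$
where $s_{\min}$ is the least singular value. The last two margins play the roles of the eigengap and path smoothness conditions of Genovese et al. (2014). The **ridge task** is (4) with $\mathcal R_d$ in place of $\mathcal M$. Note that $\mathcal R_0=\mathcal M$.

### 4.2 The Sample Complexity of the Ridge

We need a perturbation bound whose constants depend on neither $D$ nor $d$.

**Lemma 9.** *Let $G,\tilde G$ be $C^4$ on the unit ball around $x$, with derivatives of orders $0$ to $4$ bounded by a constant. Suppose that their derivatives of orders $0$ to $3$ differ by at most $\delta\le cw^C$. If $x\in\mathcal R_d(G;2w,2\gamma)$, then some $\tilde x\in\mathcal R_d(\tilde G;w,\gamma)$ satisfies $\|\tilde x-x\|\le Cw^{-C}\delta$.*

Appendix D proves the lemma.

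**Theorem 10.** *Under (A)–(C), the sample complexity of the ridge task is at most $e^{CN(\lambda)}$ for every $d$. It is at least $e^{cN(\lambda)}$ whenever $w\le c_*e^{-d}$. The constants do not depend on $d$.*

*Proof.* Apply Theorem 1 with $\ell=4$ and error $\delta=(w\varepsilon)^C$. Output $\mathcal R_d(\hat F;w,\gamma)\cap\{\|x\|\le2R\}$. The core lies in the ball of radius $2R-1$, so Lemma 9 applied to $(F,\hat F)$ gives the first inclusion in (4). Applied to $(\hat F,F)$ with $(w/2,\gamma/2)$, it gives the second. The lower bound is proved in Appendix B. ∎

**Remark 11.** Latent mass spread along $d$ directions naturally gives $w=e^{-\Theta(d)}$. For $R=\infty$ and fixed accuracy, the sample complexity is then $\exp(\Theta(D^{1/3}d^{2/3}))$. The exponent is a weighted geometric mean of the ambient and ridge dimensions.

## 5 Conclusion

We determined, up to constants in the exponent, how many samples are needed for density-derivative-ratios, modes and ridges under Gaussian noise. The exponential cost of the MS gradient is avoidable, but a cost of $\exp(\Theta(D^{1/3}))$ is not, unless the latent distribution is restricted. The results are theoretical, and the constants have not been optimized. Non-Gaussian noise and the assignment of data points to modes when $R=\infty$ remain open.

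## Appendix A. Proof of Theorem 1

Put $\delta=e^{-\lambda}$.

**Parameters.** Since $\kappa^2/\lambda=\min\{R^2,(D^2\lambda)^{1/3}\}\ge\lambda$, the choice (3) gives
$$k\le m/2,\qquad k\asymp\kappa,\qquad M\le CD,\qquad 1/M\le\zeta_j\le1,\qquad D\zeta_j^2\le4k.$$
If $\kappa=(D\lambda^2)^{1/3}$, then $m^2\ge Dk$ for large $C_1$, and so $M=m$. Otherwise $m\ge8R^2$. Let $a=x-\theta$ with $\|x\|\le3R$ and $\|\theta\|\le R$, and put $s=\|a\|^2/2$. In both cases,
$$b:=(M/m)(1-e^{-s/M})\in[0,1].\tag{5}$$
The coefficients of $y(u)$ have absolute sum $2M/m-1$. The recurrence $T_{j+1}=2yT_j-T_{j-1}$ therefore gives
$$\sum_j|c_j|\le(4M/m)^k\le e^{CN},\tag{6}$$
where we used $M/m\le C(D\lambda^2/\kappa^3)^{1/2}$.

By (1), the error $\hat F-F$ splits into an approximation error, a cutoff error and a fluctuation. We bound each by $\delta/3$.

**Approximation error.** Fix a unit vector $v$ and a complex number $z$ with $|z|\le1$. Replacing $a$ by $a+zv$ turns $u$ into $u(z)=e^{-(s+\Delta)/M}$, where $\Delta=z\langle v,a\rangle+z^2/2$. Write $y=y(u(z))$ and $1-y=b+\omega$.

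We have $|\Delta|\le\sqrt{2s}+\frac12\le\frac s2+\frac32$ and $mb\ge se^{-s/M}$. Hence
$$|\omega|\le\frac{|\Delta|}m\,e^{(|\Delta|-s)/M}\le C\Big(\sqrt{b/m}+\frac1m\Big).$$
For any $b\ge0$ and complex $\omega$,
$$|b+\omega|-\operatorname{Re}(b+\omega)\le\min\{2|\omega|,\ |\omega|^2/(2b)\}.$$
Use the first bound if $b\le1/m$, and the second otherwise. This gives $|1-y|-\operatorname{Re}(1-y)\le C/m$. Since $1+y=(2-b)-\omega$ and $2-b\ge1$ by (5), the same estimate holds for $1+y$.

Write $y=\cos(\psi+\mathrm it)$ with real $\psi,t$. Then
$$\cosh t=\tfrac12(|1-y|+|1+y|)\le1+C/m,\qquad|T_j(y)|\le\cosh(jt).$$
Consequently $\mathbb E\cosh(2tS)\le\exp(m(\cosh2t-1))\le C$, with an absolute constant. Bernstein's inequality gives $\Pr(|S|>k)\le2e^{-k^2/(3m)}$. By (2) and the Cauchy–Schwarz inequality,
$$|u(z)^M-P(u(z))|\le\mathbb E[\cosh(tS)1\{|S|>k\}]\le Ce^{-C_0^2\lambda/6}.$$
Cauchy's estimate bounds the $i$-th derivative at $z=0$ by $i!$ times this quantity. For large $C_0$, this is at most $\delta/3$ for all $i\le\ell$. Integration over $\mu$ preserves the bound.

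**Cutoff error.** Let $t=\|a-z_1\|^2/2$. A noncentral chi-squared variable stochastically dominates the central one, so the usual lower-tail bound gives $\Pr(t<t_*)\le e^{-C_2N}$. Also,
$$\mathbb EK_j(t)^4\le(1+\zeta_j)^{2D}(1+4\zeta_j)^{-D/2}\le e^{4D\zeta_j^2}\le e^{16k}.$$
Let $G$ be the discarded kernel $(1-\chi)\sum_{j\ge1}c_jK_j$, viewed as a radial function on $\mathbb R^D$. Let $\mathrm{He}_i$ be the probabilists' Hermite polynomials. Gaussian integration by parts, Hölder's inequality and (6) give
$$|\partial_v^i(G*\phi)(a)|=|\mathbb E\,G(a-z_1)\mathrm{He}_i(\langle v,z_1\rangle)|\le\sqrt{i!}\,e^{CN+4k-C_2N/4}.$$
This is at most $\delta/3$ for large $C_2$, because $N\ge\lambda$.

**Fluctuation.** Let $H$ be the retained kernel $\chi\sum_{j\ge1}c_jK_j$, again viewed as a radial function. On its support $t\ge t_*-1$, so
$$K_j(t)\le e^{\zeta_j(D/2-t)}\le\exp\big(2\sqrt{C_2kN}+1-(t-D/2)_+/M\big).$$
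The chain rule, (6), $M\le CD$ and $\log D\le3N$ now give
$$\|\nabla^iH(a)\|\le Be^{-\|a\|^2/(CD)}\quad(i\le\ell+1),\qquad B=e^{CN}.$$

Fix $i\le\ell$. Symmetrize the empirical process of $\partial_v^iH(x-\cdot)$ and condition on the samples. If $x$ is farther than $\rho=\sqrt{CD\log n}$ from every sample, all terms are at most $B/n$. The remaining pairs $(x,v)$ have a $1/n$-net of size at most $n(3\rho n)^D(3n)^D$. Moving to the net changes each term by at most $CB/n$. The maximal inequality for finitely many Rademacher sums gives
$$\mathbb E\sup_x\|\nabla^i\hat F(x)-\mathbb E\nabla^i\hat F(x)\|\le CB\sqrt{D\log(nD)/n}.$$
When $n\ge e^{C'N}$ with $C'$ large, this is at most $\delta n^{-1/4}/(3\ell+3)$. Markov's inequality and a union bound over $i$ finish the proof. ∎

## Appendix B. Proof of the Lower Bounds

We use moment matching, following Lepski et al. (1999) and Cai and Low (2011).

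### B.1 Proof of Lemma 3

Let $b=4a+16k^2/a\le20k^2/a$. Let $s_0,\dots,s_k$ be the extremal points of the degree-$k$ Chebyshev polynomial on $[4a,b]$. Lagrange interpolation gives weights $l_i$ such that $Q(0)=\sum_il_iQ(s_i)$ for every polynomial $Q$ of degree at most $k$.

The $l_i$ alternate in sign. Taking $Q$ to be the Chebyshev polynomial therefore yields
$$\sum_i|l_i|=T_k\Big(1+\frac{a^2}{2k^2}\Big)\le T_k(\cosh(a/k))=\cosh a\le1/\alpha.$$
The signed measure $\Delta=\alpha(\delta_0-\sum_il_i\delta_{s_i})$ annihilates polynomials of degree at most $k$. Its positive and negative parts have equal mass, at most $(\alpha+1)/2\le1$. Complete both to probability measures by adding the same atom at $b$. Let $\nu_1$ and $\nu_0$, respectively, be the rotation-invariant laws under which $\|\theta\|^2/2$ has these distributions. They have the stated form.

Let $m_j=\int s^jd\Delta$. Then $m_j=0$ for $j\le k$, and $|m_j|\le b^j$ for all $j$. Write $(\cdot)_j$ for the rising factorial. The Cauchy–Schwarz inequality and the moments of the uniform law on the sphere give
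$$\|(\nu_1-\nu_0)*\phi\|_{L^1}^2\le\int\frac{((\nu_1-\nu_0)*\phi)^2}{\phi}=\iint e^{\langle\theta,\theta'\rangle}d(\nu_1-\nu_0)^{\otimes2}=\sum_j\frac{m_j^2}{j!\,(D/2)_j}.$$
The last sum is at most $\sum_{j>k}(2eb^2/(Dj))^j\le\sum_{j>k}q^j\le q^k$. ∎

### B.2 Lower Bounds in Theorems 2 and 10

Take $d=0$ for the ratio task and $\ell=1$ for the ridge task. Set
$$W=4we^{d/2}\le\tfrac12,\qquad\beta=2^{\ell+3}\varepsilon,\qquad\alpha=\frac{W\beta}{1-W}=e^{-a}.$$
The assumptions imply $d\le\lambda\le D/2$ and $\lambda/3\le a\le\lambda$.

Apply Lemma 3 in dimension $D-d$ with $k=\lfloor c_1\kappa\rfloor$. For a small absolute constant $c_1$, we have $q\le\kappa^3/(eD\lambda^2)$ and $40k^2/a\le R^2/4$. For small $c_*$, assumptions (B) and (C) give $k\ge a$.

Write $x=(u,z)\in\mathbb R^d\times\mathbb R^{D-d}$. For $i=0,1$, define
$$\mu_i=\mathrm{Unif}\{\pm1\}^d\otimes\big[W\delta_0+(1-W)\,\delta_{e_1/2}*\nu_i\big].$$
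Both densities $p_i=\mu_i*\phi$ belong to $\mathcal P(D,R)$, and $\|p_0-p_1\|_{L^1}\le e^{-c_1N/4}$. If $n\le e^{c_1N/8}$, the laws of the two samples are at total variation distance less than $1/3$. It remains to show that no output is correct for both densities.

The normalized densities factor as
$$F_i(u,z)=G_i(z)\prod_{j\le d}e^{-(u_j^2+1)/2}\cosh u_j.$$
For $\|z\|\le1$, each clutter point is at distance at least $\sqrt{8a}-3/2$ from $z$. Derivatives of fixed order of $e^{-\|v\|^2/2}$ are bounded by $Ce^{-\|v\|^2/3}$. The clutter thus contributes $O(\alpha^2)=O(W\beta^2)$, and
$$G_i(z)/W=e^{-\|z\|^2/2}+i\beta e^{-\|z-e_1/2\|^2/2}+O(\beta^2)\tag{7}$$
on the unit ball, together with all derivatives up to order $\ell+2$.

*Ratios.* The origin lies in both cores. By (7), the two values of $\partial_1^\ell p_i(0)/p_i(0)$ differ by
$$\beta e^{-1/8}\,|\mathrm{He}_\ell(\tfrac12)-\mathrm{He}_\ell(0)|+O(\beta^2).$$
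The polynomial $\mathrm{He}_\ell$ is monic with integer coefficients, so $2^\ell(\mathrm{He}_\ell(\frac12)-\mathrm{He}_\ell(0))$ is an odd integer. The difference is thus at least $7\varepsilon-O(\varepsilon^2)>2\varepsilon$.

*Modes and ridges.* By (7), $\nabla^2\log G_i=-I+O(\beta)$ on the unit ball. Each $G_i$ has a unique critical point there, namely
$$z^{(i)}=\tfrac i2\beta e^{-1/8}e_1+O(\beta^2).$$
The $u$-block of $\nabla^2\log F_i$ is $\mathrm{diag}(-\tanh^2u_j)$. At $x^{(0)}=(0,z^{(0)})$, the gradient of $F_0$ vanishes, $F_0\ge2w$, and all three margins are at least $1-O(\beta)\ge2\gamma$. Hence $x^{(0)}\in\mathcal R_d(F_0;2w,2\gamma)$.

Within distance $2\varepsilon$ of $x^{(0)}$, the projector $L$ of $F_1$ is the projector onto the $z$-coordinates. Any ridge point of $F_1$ there must have $z=z^{(1)}$. This is impossible, since $\|z^{(1)}-z^{(0)}\|>2\varepsilon$. So no set solves the task for both densities. ∎

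## Appendix C. Proof of Theorem 5

Write $Y_i=x_i-e_1=(\xi_i,Y_i^\perp)$ and $r_i=\|Y_i\|$. Given $r_i=r$, the direction of $Y_i^\perp$ is uniform, and $\xi_i$ has density proportional to
$$\sum_{a\in\{1,-3\}}e^{a\xi-a^2/2}\,(1-\xi^2/r^2)_+^{(D-3)/2}.$$
As $D\to\infty$ and $r^2/D\to1$, dominated convergence shows that its first two moments tend to $-1$ and $6$. Hence there is $\delta\in(0,1/2)$ such that, for large $D$ and $|r^2/D-1|\le\delta$,
$$\mathbb E[\xi_i\mid r]\le-\tfrac12,\qquad\mathbb E[\xi_i^2\mid r]\le7.$$
If $n\le e^{cD}$, all radii lie in this range except with exponentially small probability. Condition on the radii, and relabel the samples so that $r_1\le\dots\le r_n$.

Let $U=(0,Y_1^\perp)/\|Y_1^\perp\|$ and $v=e_1-D^{-1/4}U$. By Chebyshev's inequality, $\langle v,Y_1\rangle\le-A$ with $A=D^{1/4}/4$, except with probability $O(D^{-1/2})$.

Given $Y_1$, the variables $\langle v,Y_i\rangle$ for $i\ge2$ are independent, with means at most $-1/2$ and bounded variances. By the Hájek–Rényi inequality, the probability that any of their partial sums exceeds $A$ is at most
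$$\sum_{j\ge1}\frac C{(A+j/2)^2}=O(D^{-1/4}).$$
Outside these events, $\langle v,\sum_{i\le j}Y_i\rangle\le0$ for every $j$.

The gradient $\nabla\hat p_{\rm KDE}(e_1)$ is a positive multiple of $\sum_i-K'(r_i^2/2h^2)Y_i$. The weights are nonnegative and nonincreasing in $i$. By summation by parts, the gradient is a nonnegative combination of the partial sums $\sum_{i\le j}Y_i$. Its inner product with $v$ is therefore nonpositive, which proves the claim. ∎

## Appendix D. Proof of Lemma 9

Let $A$ denote varying quantities of size at most $Cw^{-C}$. On a ball of radius $1/A$ around $x$, both functions are at least $w$. There, the derivatives of their logarithms are bounded by $A$ up to order four, and differ by at most $A\delta$ up to order three.

Shrink the ball if necessary. By Weyl's inequality, both logarithmic Hessians then satisfy $\eta_{d+1}\le-\gamma$ and $\eta_d-\eta_{d+1}\ge\gamma$. One fixed contour of length at most $A$ encloses their lowest $D-d$ eigenvalues and stays at distance at least $\gamma/2$ from both spectra. Differentiate the formula
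$$L=\frac1{2\pi\mathrm i}\oint(\zeta-\nabla^2\log G)^{-1}d\zeta$$
and its analogue for $\tilde L$. In operator norm, $\Psi=Lg$ and $\tilde\Psi=\tilde L\tilde g$ then have two derivatives bounded by $A$, and
$$\|\Psi-\tilde\Psi\|_{C^1}\le A\delta,\qquad\|\tilde L(x')-L(x)\|\le A(\delta+\|x'-x\|).$$

Let $V=V(x)$ and $J=V^\top\nabla\Psi(x)V$, so that $\|J^{-1}\|\le1/(2\gamma)$. The map
$$u\mapsto u-J^{-1}V^\top\tilde\Psi(x+Vu)$$
moves the origin by at most $A\delta$, and its derivative has norm at most $A(\delta+\|u\|)$. For $\delta\le cw^C$, it contracts a ball of radius $A\delta$ into itself. Let $u$ be its fixed point, and put $\tilde x=x+Vu$.

Then $L(x)\tilde\Psi(\tilde x)=0$, so $\tilde\Psi(\tilde x)=(\tilde L(\tilde x)-L(x))\tilde\Psi(\tilde x)$. The matrix on the right has norm less than one, which forces $\tilde\Psi(\tilde x)=0$.

Finally, the polar factor of $\tilde L(\tilde x)V$ is an orthonormal basis of the range of $\tilde L(\tilde x)$ within $A\delta$ of $V$. The third margin at $\tilde x$ is therefore at least $2\gamma-A\delta\ge\gamma$. ∎

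## Appendix E. The Search Algorithm in Theorem 6

Here constants may also depend on $w$ and $\varepsilon$. Reducing dimension through Gaussian-reweighted second moments is an idea also used by Diakonikolas et al. (2025).

Fix a small constant $\varepsilon_1$, and put $\tau=w\varepsilon_1^2/150$. For $\sigma\ge2$, let $F_\sigma(y)=\int e^{-\|y-\theta\|^2/2\sigma^2}d\mu$ and
$$A_\sigma(y):=\sigma^2\nabla^2F_\sigma(y)+F_\sigma(y)I=\int\frac{(\theta-y)(\theta-y)^\top}{\sigma^2}\,e^{-\|y-\theta\|^2/2\sigma^2}d\mu.$$
This matrix is positive semidefinite with trace at most one. Add $N(0,(\sigma^2-1)I)$ noise to the data and rescale by $1/\sigma$. Theorem 1 then estimates $A_\sigma$ within $\tau$, uniformly in $y$. We use $O(\log D)$ dyadic values of $\sigma$ and a union bound.

Let $E$ be the span of the estimated eigenvectors with eigenvalues above $2\tau$. Then $\dim E\le1/\tau$, and $v^\top A_\sigma(y)v\le3\tau$ for unit vectors $v\perp E$.

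Suppose that $x$ is a mode with $F(x)\ge w$ and $\|x-y\|\le\sigma$. It is the mean of $\theta$ under the probability measure $e^{-\|x-\theta\|^2/2}d\mu/F(x)$. Moreover, $\|\theta-y\|^2/\sigma^2\le\|\theta-x\|^2+2$. For unit vectors $v\perp E$, Jensen's inequality gives
$$\langle v,x-y\rangle^2\le\frac{e\sigma^2}w\,v^\top A_\sigma(y)v\le(\varepsilon_1\sigma/4)^2.$$
Hence an $(\varepsilon_1\sigma/4)$-net of the ball of radius $\sigma$ around $y$ in $y+E$ contains a point within $\varepsilon_1\sigma/2$ of $x$. The net has constant size.

To initialize the search, let $r=\sqrt{2\log(2/w)}$. The ball of radius $r$ around any point of the core has latent mass at least $w/2$. A maximal disjoint family of such balls has at most $2/w$ members. With probability tending to one, each contains some $\theta_i$ with $\|z_i\|\le2\sqrt D$. Every point of the core is then within $3r+2\sqrt D$ of a sample.

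Start with all samples as candidates, and with $\sigma$ the least power of two exceeding this distance. Replace each candidate by its net, halve $\sigma$, and repeat through the round $\sigma=2$. This produces $nD^{O(1)}$ candidates, and every mode in the core is within $\varepsilon_1$ of one of them.

Now use Theorem 1 with $\ell=4$ and error $\varepsilon_1$. Keep the candidates $y$ with
$$\hat F(y)\ge w,\qquad\|\nabla\log\hat F(y)\|\le\sqrt{\varepsilon_1},\qquad\nabla^2\log\hat F(y)\preceq-\tfrac32\gamma I.$$
For small $\varepsilon_1$, every candidate within $\varepsilon_1$ of $\mathcal M(F;2w,2\gamma)$ is kept. Conversely, a kept candidate $y$ belongs to $\mathcal M(G;w,\gamma)$ for $G=\hat F-\langle\nabla\hat F(y),\cdot-y\rangle$. Lemma 9 places it within $C\sqrt{\varepsilon_1}\le\varepsilon$ of $\mathcal M(F;w/2,\gamma/2)$. This proves (4), at total cost $n^2D^{O(1)}=\exp(O(D^{1/3}))$. ∎

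## Appendix F. Proof of Theorem 7

Here constants depend on $R$ and $\varepsilon$. With $\xi=\langle x,\theta\rangle-\|\theta\|^2/2$,
$$g(x)=-x+\frac{\int\theta e^\xi\,d\mu}{\int e^\xi\,d\mu}.$$
Let $\Xi=|\langle X,\theta\rangle|+2R^2$. Since $\mathbb E\int e^{3\Xi}d\mu\le2e^{14R^2}$, there is a constant $A$ such that, with probability at least $1-\varepsilon/2$, both $\int e^{3\Xi}d\mu\le A$ and $\|X\|\le A\sqrt D$.

To define $\hat g$, replace $e^\xi$ by its Taylor polynomial of degree $k$. Both integrals become polynomials in $x$ involving moments of $\mu$ of order at most $2k+1$. Estimate each moment $\int\prod_l(\theta^{(l)})^{j_l}d\mu$ by the sample mean of $\prod_l\mathrm{He}_{j_l}(x_i^{(l)})$. This estimate is unbiased, with variance at most $C(R,k)/n$. Clip the denominator below at $A^{-1/3}$, and project the quotient onto the ball of radius $R$.

The resulting trajectory has the form $x(t)=e^{-t}X+u(t)$ with $\|u(t)\|\le R$. Along it $|\xi|\le\Xi$, so Jensen's inequality gives $\int e^\xi d\mu\ge A^{-1/3}$. The Taylor remainder is at most
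$$e^\Xi\,\Xi^{k+1}/(k+1)!\le2^{-k}e^{3\Xi}.$$
A large constant $k$ thus makes the approximation error of both integrals as small as required, uniformly in $t$.

There are $D^{O(k)}$ moments, and $\|x(t)\|\le A\sqrt D+R$. By Chebyshev's inequality and a union bound, $D^C$ samples make the estimation error equally small with probability at least $1-\varepsilon/2$. Clipping and projection do not increase these errors, because the true denominator is at least $A^{-1/3}$ and the true quotient has norm at most $R$. ∎
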